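# Sharp Risk Bounds for Learning with Adaptively Selected Data: Six Is the Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-training, active learning and related methods refit a model on a sample that they have altered themselves. Suppose that $n$ i.i.d. points in $\mathbb R^d$ are moved a Wasserstein distance $\rho$ by an arbitrary, data-dependent rule. For the strongly convex losses considered by Rodemann and Bailie (2025), we show that the worst-case excess risk of the refitted model is
$$\frac1n+\rho^2+\rho^{1/2}\,n^{-1/2-3/(2d)}$$
up to logarithmic factors. The last term can dominate if and only if $d>6$. Earlier bounds are linear in $\rho$, and that of Rodemann and Bailie also contains a term that suffers from the curse of dimensionality. Our upper bound holds at all iterations simultaneously. It needs no continuity of the selection rule and no complexity measure of the hypothesis class, and its constants are polynomial in $d$. We also improve the bounds on the generalization gap.

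**Keywords:** Reciprocal Learning, Excess Risk, Wasserstein Distance, Metric Entropy, Stopping Rules

## 1 Introduction

The idea of training a classifier on its own predictions is more than sixty years old (Scudder, 1965). Many methods now let a fitted model decide which data the next model will see. Rodemann et al. (2024) collect such methods under the name *reciprocal learning*: empirical risk minimization (ERM) alternates with a step that edits the sample.

Self-training shows why these methods are hard to analyze. The learner picks the unlabeled point on which it is most confident, labels it, and refits. Each new point depends on the whole initial sample. This dependence can be discontinuous, since a tiny change in the fit may change which point is most confident.

Rodemann and Bailie (2025) proved general guarantees for reciprocal learning. They assume that the editing step is Lipschitz and deduce that, after $T$ iterations, the sample has moved by at most some $\beta_T$ in $p$-Wasserstein distance. For a strongly convex loss, they bound the excess risk with probability $1-2\delta$ by
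$$L_\ell\Big(\frac{\log(C_a/\delta)}{C_bn}\Big)^{p/d}+\frac{L_\ell\kappa}{\gamma}\beta_T+\frac{24\,\mathfrak C}{\sqrt n}+L_\ell D\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{1}$$
Here $d>2p$ and $D$ are the dimension and diameter of the data space, $\mathfrak C$ is an entropy integral of the loss class, $C_a,C_b$ are constants, and $L_\ell,\kappa,\gamma$ describe the loss (Section 5). Their bound on the generalization gap is the first term of (1) plus $L_\ell\beta_T$. (We quote the exponent $p/d$ as stated there. The underlying inequality of Fournier and Guillin (2015) controls $W_p^p$ and yields $1/d$. Both exponents are below $1/2$.)

## 2 Outline

Bound (1) leaves open how much adaptation actually costs. We answer this in terms of the distance $\rho$ that the sample has moved. The table omits constants and logarithms and takes $p=1$.

| Source | Excess risk | At $\rho=n^{-1/2}$ |
|---|---|---|
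| Rodemann and Bailie (2025) | $n^{-1/d}+\mathfrak C n^{-1/2}+\rho$ | $n^{-1/d}$ at best |
| Consequence of Nguyen-Cung and Nguyen (2026) | $n^{-1}+\rho$ | $n^{-1/2}$ |
| Theorems 6 and 9, $d\le6$ | $n^{-1}+\rho^2$ | $n^{-1}$ |
| Theorems 6 and 9, $d>6$ | $n^{-1}+\rho^2+\rho^{1/2}n^{-1/2-3/(2d)}$ | $n^{-3/4-3/(2d)}$ |

The last two rows are matching upper and lower bounds.

The upper bound rests on two ideas. First, ERM maps a Wasserstein ball to a set of small metric entropy, however large the parameter space is (Lemma 4). This is not enough by itself, because the relevant ball is centered at the sample. Second, we split the sampling noise by spatial scale, and then into blocks whose Wasserstein size is about $\rho$. Within one block, the center can be replaced by a measure that does not depend on that block's noise, and chaining applies.

The lower bound uses small displacements of the sample points to pass a short message to the learner. The message keeps the fits of different samples well separated, which lets the loss overfit each of them.

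Section 3 discusses earlier work and Section 4 fixes the setting. Section 5 states the conditions and results, first for convergent algorithms and then for finitely many iterations. Section 6 gives an example and Section 7 discusses limitations. Appendix A contains the proofs.

## 3 Related Work

The closest work is Rodemann and Bailie (2025), whose setting and use of Wasserstein balls we adopt. Rodemann et al. (2026) extend that analysis to performative prediction, again through the Wasserstein distance between sample and population and through entropy integrals.

### 3.1 Connections to Algorithmic Stability

For an unaltered sample, strongly convex ERM has expected excess risk $O(1/n)$ (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2009). Klochkov and Zhivotovskiy (2021) proved a high-probability version with an extra factor $\log n$, which Nguyen-Cung and Nguyen (2026) removed. The latter also treat approximate minimizers, for which an optimization error $\Delta$ costs $L_\ell\sqrt{2\Delta/\gamma}$. With Lemma 2 below, this gives the second row of the table, the best previous bound we know of. Ours is polynomially smaller whenever $\rho=n^{-a}$ with $0<a<1$. Theirs has fewer logarithms when $\rho$ is of order $1/n$.

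Foster et al. (2019) study stable data-dependent hypothesis sets, which are close in spirit to our reachable sets. Their bounds contain a term of order $n^{-1/2}$.

### 3.2 Connections to Wasserstein Contamination

Estimation from samples perturbed in Wasserstein distance is studied by Zhu et al. (2022), Liu and Loh (2021), and Chao and Dobriban (2023). For location estimation, Chao and Dobriban find the exact minimax squared error, which is of order $n^{-1}+\rho^2$. We show that this rate extends, up to logarithms, to ERM with every loss in our class exactly when $d\le6$.

### 3.3 Connections to Metric Entropy and Overfitting

For quadratic losses, Lemma 4 follows from Maurey's empirical method (Pisier, 1981). De Bernardi et al. (2024) use a related approximation for minimizers of convex combinations of functions. Sampling does not directly give our local bound, because it produces signed measures, under which the risk need not be convex. We use an energy increment argument instead, in the style of Frieze and Kannan (1999). The decomposition by spatial scale goes back to Dudley (1969).

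Our lower bound borrows from Shalev-Shwartz et al. (2009) and Feldman (2016) the device of a convex penalty that vanishes on the sample. Its message is a graph coloring, as in coding with side information (Witsenhausen, 1976).

## 4 Reciprocal Learning as Repeated Risk Minimization

Let $\mathcal Z\subset\mathbb R^d$ be a Borel set of diameter $D<\infty$, with the Euclidean norm. Let $\mathcal P(\mathcal Z)$ be its set of probability measures and $\mathbb P\in\mathcal P(\mathcal Z)$ the unknown population law. The parameter space $\Theta$ is a subset of a Euclidean space of any dimension.

For a loss $\ell:\Theta\times\mathcal Z\to\mathbb R$, write $\ell_\theta=\ell(\theta,\cdot)$. For a signed measure $\mu$, write $\mu f=\int f\,d\mu$. The risk and excess risk are
$$\mathscr R(Q,\theta)=Q\ell_\theta,\qquad \mathscr E(\theta)=\mathscr R(\mathbb P,\theta)-\inf_{\theta'\in\Theta}\mathscr R(\mathbb P,\theta').$$
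Let $\hat\theta(Q)$ denote a minimizer of $\mathscr R(Q,\cdot)$.

We write $W_p$ for the $p$-Wasserstein distance. We use the inequality $W_1\le W_p$ and the Kantorovich–Rubinstein formula: $W_1(Q,Q')$ is the maximum of $(Q-Q')f$ over 1-Lipschitz functions $f$.

**Definition 1 (Reciprocal Learning and Distortion).** Let $\hat{\mathbb P}_0$ be the empirical distribution of $n$ i.i.d. draws from $\mathbb P$. Given a possibly random *sample adaptation function* $f_s$, reciprocal learning computes
$$\hat\theta_t=\hat\theta(\hat{\mathbb P}_t),\qquad \hat{\mathbb P}_{t+1}=f_s(\hat\theta_t,\hat{\mathbb P}_t).$$
Its *distortion* at iteration $T$ is $\rho_T=W_1(\hat{\mathbb P}_0,\hat{\mathbb P}_T)$.

The learner can compute $\rho_T$, since it compares two observed samples.

## 5 How Much Does Adaptation Cost?

The following conditions are those of Rodemann and Bailie (2025), except that we do not require the loss to be Lipschitz in $\theta$. Our main theorem uses only the first two.

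**Condition 1 (Regularity).** (A) Each $\ell_\theta$ is $L_\ell$-Lipschitz. (B) The loss is continuously differentiable in $\theta$, and $z\mapsto\nabla_\theta\ell(\theta,z)$ is $\kappa$-Lipschitz for each $\theta$.

**Condition 2 (Strong Convexity).** The set $\Theta$ is closed and convex, and each $\ell(\cdot,z)$ is $\gamma$-strongly convex.

**Condition 3 (Convergence).** Almost surely, $(\hat\theta_t,\hat{\mathbb P}_t)$ converges to a limit $(\hat\theta_c,\hat{\mathbb P}_c)$, in norm and in $W_p$ respectively.

**Condition 4 (Lipschitz Adaptation).** The map $\Phi(Q)=f_s(\hat\theta(Q),Q)$ is a fixed $L_s$-Lipschitz map with respect to $W_p$.

For random $f_s$, Rodemann and Bailie impose the Lipschitz inequality across two independent seeds. Taking equal arguments there shows that $\Phi$ is almost surely a fixed map, so Condition 4 covers their version.

Under Condition 4, their reciprocal distortion bound states that
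$$\rho_T\le W_p(\hat{\mathbb P}_0,\hat{\mathbb P}_T)\le\beta_T:=\Big(\sum_{t=0}^{T-1}L_s^t\Big)\Big(\frac mn\Big)^{1/p}D,\tag{2}$$
where $m$ is the number of points changed in the first step. For $L_s<1$, we write $\beta_\infty$ for the limit of $\beta_T$.

We begin with a standard fact. Its first inequality appears in Perdomo et al. (2020) and in Rodemann and Bailie (2025).

**Lemma 2 (Sensitivity).** *Under Conditions 1 and 2, for all $Q,Q'\in\mathcal P(\mathcal Z)$,*
$$\|\hat\theta(Q)-\hat\theta(Q')\|\le\frac\kappa\gamma W_1(Q,Q'),\qquad \mathscr R(Q,\hat\theta(Q'))-\mathscr R(Q,\hat\theta(Q))\le\frac{\kappa^2}{2\gamma}W_1(Q,Q')^2.$$

**Definition 3 (Reachable Set).** For $Q_0\in\mathcal P(\mathcal Z)$ and $b>0$, let
$$\mathcal K(Q_0,b)=\{\hat\theta(Q):W_1(Q,Q_0)\le b\}.$$

By Lemma 2, this set lies in a Euclidean ball of radius $\kappa b/\gamma$. The entropy of such a ball grows with the dimension of $\Theta$. The entropy of the reachable set does not.

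**Lemma 4 (Entropy of Reachable Sets).** *Assume Conditions 1 and 2, and let $0<\epsilon\le\min\{b,D\}$. Then $\mathcal K(Q_0,b)$ contains a $(\kappa\epsilon/\gamma)$-net of cardinality at most*
$$\exp\Big(75\,d\,\frac{b^2}{\epsilon^2}\log\frac{9D}{\epsilon}\Big).$$

### 5.1 Bounds for Convergent Reciprocal Learning

The convergent case has a short proof. A contraction forgets its starting point, so $\hat{\mathbb P}_c$ is not random, and only one test function has to be controlled.

**Theorem 5 (Convergent Solutions).** *Assume Conditions 1(A), 3 and 4 with $L_s<1$. With probability at least $1-\delta$,*
$$\mathscr R(\mathbb P,\hat\theta_c)-\mathscr R(\hat{\mathbb P}_c,\hat\theta_c)\le L_\ell\Big(\beta_\infty+D\sqrt{\tfrac{\log(1/\delta)}{2n}}\Big).$$
*If Conditions 1(B) and 2 also hold, then on the same event*
$$\mathscr E(\hat\theta_c)\le\frac{\kappa^2}{2\gamma}\Big(\beta_\infty+D\sqrt{\tfrac{\log(1/\delta)}{2n}}\Big)^2.$$

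The first inequality has the same hypotheses as the generalization gap theorem of Rodemann and Bailie, and replaces $n^{-p/d}$ by $n^{-1/2}$. The second removes the dimension and the entropy integral from their excess risk theorem and squares the remaining terms.

### 5.2 Anytime-Valid Bounds for Arbitrary Sample Adaptation

At a finite iteration, the adapted sample may depend on the initial one in any way. For $\delta\in(0,1)$, put $\lambda=\log^4(en)+\log(1/\delta)$ and
$$\Gamma(\rho)=C_0\,d^3\,\frac{\kappa^2}{\gamma}\left[\frac{D^2\lambda}{n}+D\rho\sqrt{\frac\lambda n}+\sqrt{\frac{D^3\rho\lambda}{n}}\;n^{-3/(2d)}\right],$$
where $C_0$ is a sufficiently large universal constant. The following is our main result.

**Theorem 6 (Excess Risk under Arbitrary Adaptation).** *Assume Conditions 1 and 2. With probability at least $1-\delta$, simultaneously for every $Q\in\mathcal P(\mathcal Z)$ and with $\rho=W_1(\hat{\mathbb P}_0,Q)$,*
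$$\mathscr E(\hat\theta(Q))\le\mathscr R(\hat{\mathbb P}_0,\hat\theta(Q))-\mathscr R(\hat{\mathbb P}_0,\hat\theta_0)+\Gamma(\rho)\le\frac{\kappa^2\rho^2}{2\gamma}+\Gamma(\rho).$$

Taking $Q=\hat{\mathbb P}_T$ covers every sample adaptation function and every iteration on a single event. Under Condition 4, one may replace $\rho_T$ by $\beta_T$ and compare directly with (1). Since $2D\rho\sqrt{\lambda/n}\le\rho^2+D^2\lambda/n$, the rate is the one in the abstract.

**Corollary 7 (Generalization Gap at Any Stopping Time).** *Assume Conditions 1 and 2. With probability at least $1-2\delta$, for all $T$ simultaneously, and hence for any data-dependent $T$,*
$$\mathscr R(\mathbb P,\hat\theta_T)-\mathscr R(\hat{\mathbb P}_T,\hat\theta_T)\le L_\ell\rho_T+L_\ell D\sqrt{\tfrac{\log(1/\delta)}{2n}}+\Gamma(\rho_T).$$

As $\rho_T\le D$, the sampling error here is of order $n^{-1/2}$, up to logarithms, in every dimension.

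When the adaptation is Lipschitz, a stability argument gives a second bound, with explicit constants and no dependence on $d$.

**Proposition 8 (Lipschitz Adaptation).** *Assume Conditions 1, 2 and 4. Suppose the first step changes at most a fixed number $m$ of points in every sample, and define $\beta_T$ with this $m$. Let $k_T=\lceil\log((T+1)(T+2)/\delta)\rceil$. With probability at least $1-\delta$, for all $T$,*
$$\mathscr E(\hat\theta_T)\le\frac{e\kappa^2}{\gamma}\left[\beta_T^2+2D^2\frac{k_T}{n}+2D^2L_s^T\Big(\frac{k_T}{n}\Big)^{1/p}\right].$$

### 5.3 A Matching Lower Bound

**Theorem 9 (Lower Bound).** *Let $\mathcal Z=[0,1]^d$. There are $c_d>0$ and $n_d$ such that, for all $n\ge n_d$ and $\rho\in[0,1/2]$, there exist*

- *a law $\mathbb P$;*
- *a loss that satisfies Conditions 1 and 2 with $\gamma=1$ and $\kappa=2$, and is $5\sqrt d$-Lipschitz in each argument;*
- *a deterministic sample adaptation function that changes only the last coordinate of each sample point, by at most $\rho$,*

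*for which, with probability at least $1/10$,*
$$\mathscr E(\hat\theta_1)\ge c_d\Big(\frac1n+\rho^2+(\log n)^{-1/4}\rho^{1/2}n^{-1/2-3/(2d)}\Big).$$

No point moves farther than $\rho$, so $W_p(\hat{\mathbb P}_0,\hat{\mathbb P}_1)\le\rho$ for all $p\in[1,\infty]$. For fixed $d$, Theorems 6 and 9 therefore determine the worst-case excess risk over every $p$-Wasserstein ball, up to logarithms.

If $d\le6$, then
$$\rho^{1/2}n^{-1/2-3/(2d)}\le(\rho^2)^{1/4}(1/n)^{3/4}\le\rho^2+1/n,$$
so the third term is redundant. If $d>6$, it exceeds each of the other two throughout the nonempty range
$$n^{-1+3/d}<\rho<n^{-1/3-1/d}.$$

## 6 Example: Stopping Rules for Self-Training

Consider the binary classification example of Rodemann and Bailie (2025), where $\mathcal Z=[0,1]^2\times\{0,1\}$ and $d=3$. Add a ridge penalty to the logistic loss on a bounded closed convex $\Theta$, so that Conditions 1 and 2 hold.

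Suppose each iteration adds one pseudo-labeled point, chosen by any rule, including a hard confidence threshold. The added points have total mass $T/(n+T)$, so $\rho_T\le DT/(n+T)$. At fixed confidence, Theorem 6 gives
$$\mathscr E(\hat\theta_T)=O\Big(\frac{\log^4n}{n}+\frac{T^2}{n^2}\Big).$$
Thus $\sqrt n$ pseudo-labels cost at most logarithmic factors over the i.i.d. rate, even if all of them are wrong.

For a target excess risk $\epsilon$, one may continue as long as $\kappa^2\rho_T^2/(2\gamma)+\Gamma(\rho_T)\le\epsilon$. As $n\to\infty$, this allows pseudo-labels to make up any fraction of the sample below $\sqrt{2\gamma\epsilon}/(\kappa D)$. A bound linear in the distortion certifies only a fraction of order $\epsilon$.

## 7 Discussion and Outlook

The cost of adaptation has two parts. Moving the sample biases the fit, which costs $\rho^2$. The movement can also carry information about the sample, which permits overfitting. Up to logarithms, the second effect matters only above dimension six. By Proposition 8, it also disappears from the bound in terms of $\beta_T$ when $\Phi$ is nonexpansive in $W_1$.

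Several limitations remain. Our upper and lower bounds differ by logarithms, and we have not computed $C_0$. Corollary 7 needs Conditions 1(B) and 2, which the finite-iteration gap bound of Rodemann and Bailie does not. Finally, the lower bound uses a parameter space of dimension exponential in $n$. The sharp rate for a prescribed parameter dimension is open.

## Appendix A. Proofs

The letter $C$ denotes universal constants. In Sections A.1, A.2, A.4 and A.6 we assume $D=\kappa=\gamma=1$. This is achieved by passing to $z/D$, $\gamma\theta/(\kappa D)$ and $\gamma\ell/(\kappa D)^2$.

In these units, integrating $\nabla_\theta\ell$ along a segment shows that $\ell_\theta-\ell_{\theta'}$ is $\|\theta-\theta'\|$-Lipschitz. Hence
$$|(Q-Q')(\ell_\theta-\ell_{\theta'})|\le\|\theta-\theta'\|\,W_1(Q,Q').\tag{3}$$
Each $\mathscr R(Q,\cdot)$ is 1-strongly convex, with gradient $\nabla\mathscr R(Q,\theta)=Q\nabla_\theta\ell(\theta,\cdot)$. Its minimizer is therefore unique, and for all $\theta\in\Theta$,
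$$\mathscr R(Q,\theta)\ge\mathscr R(Q,\hat\theta(Q))+\tfrac12\|\theta-\hat\theta(Q)\|^2.\tag{4}$$
Adding (4) to the strong convexity inequality at $\theta$ gives
$$\|\theta-\hat\theta(Q)\|^2\le\langle\nabla\mathscr R(Q,\theta),\theta-\hat\theta(Q)\rangle.\tag{5}$$

### A.1 Proof of Lemma 2

Let $r=\|\hat\theta(Q)-\hat\theta(Q')\|$ and $W=W_1(Q,Q')$. By (4) for $Q$, and then (3) and (4) for $Q'$,
$$\tfrac12r^2\le\mathscr R(Q,\hat\theta(Q'))-\mathscr R(Q,\hat\theta(Q))\le rW-\tfrac12r^2\le\tfrac12W^2.$$
Both claims follow. ∎

### A.2 Proof of Lemma 4

Let $Q_1,\dots,Q_N$ lie within distance $b$ of $Q_0$, with minimizers at pairwise distances greater than $\epsilon$. It suffices to bound $N$, because a maximal separated set is a net. We may assume $N\ge2$.

*Step 1: Discretization.* By the usual volume bound, $\mathcal Z$ contains an $(\epsilon/4)$-net $\mathcal Z'$ with $M\le(9/\epsilon)^d$ points. Let $Q_i'$ be the image of $Q_i$ under rounding to $\mathcal Z'$, for $0\le i\le N$, and put $\theta_i=\hat\theta(Q_i')$. Then
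$$W_1(Q_i',Q_0')\le b+\epsilon/2\le b':=3b/2.$$
By Lemma 2, the points $\theta_1,\dots,\theta_N$ are at pairwise distances greater than $\epsilon/2$. In particular $M\ge2$.

*Step 2: Refining a partition.* We build partitions of $\{1,\dots,N\}$, starting from the trivial one at time $0$. For a class $I$, let $\bar\theta_I$ be the mean of $(\theta_i)_{i\in I}$, which lies in $\Theta$. For the partition at time $t$, put
$$V_t=\frac1N\sum_I\sum_{i\in I}\|\theta_i-\bar\theta_I\|^2.$$
For a class $I$ and distinct $z,z'\in\mathcal Z'$, let
$$v_{I,z,z'}=\frac{\nabla_\theta\ell(\bar\theta_I,z)-\nabla_\theta\ell(\bar\theta_I,z')}{\|z-z'\|}.$$
These vectors have norm at most $1$. For $i\in I$, apply (5), and then the Kantorovich–Rubinstein formula on $\mathcal Z'$ to the function $\langle\nabla_\theta\ell(\bar\theta_I,\cdot),\bar\theta_I-\theta_i\rangle$. This gives
$$\|\theta_i-\bar\theta_I\|^2\le\langle\nabla\mathscr R(Q_0',\bar\theta_I),\bar\theta_I-\theta_i\rangle+b'\max_{z\ne z'}\langle v_{I,z,z'},\bar\theta_I-\theta_i\rangle.\tag{6}$$
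Split $I$ into at most $M^2$ subclasses $I'$ according to the maximizing ordered pair, breaking ties arbitrarily. This defines the partition at time $t+1$.

Now average (6) over $i$. The first term on the right sums to zero on each class. In the second term, the vector $v$ is constant on each subclass. Therefore
$$V_t\le b'\sum_I\sum_{I'\subset I}\frac{|I'|}{N}\|\bar\theta_I-\bar\theta_{I'}\|\le b'\sqrt{V_t-V_{t+1}},$$
by the Cauchy–Schwarz inequality and the decomposition of variance. Thus $V_{t+1}\le V_t(1-V_t/b'^2)$. As long as $V_{t+1}>0$, this implies $1/V_{t+1}\ge1/V_t+1/b'^2$. Hence $V_t\le b'^2/t$ for all $t\ge1$.

*Step 3: Counting.* By separation,
$$\sum_{i\in I}\|\theta_i-\bar\theta_I\|^2=\frac1{2|I|}\sum_{i,j\in I}\|\theta_i-\theta_j\|^2\ge(|I|-1)\frac{\epsilon^2}8.$$
There are at most $M^{2t}$ classes at time $t$, so $V_t\ge(1-M^{2t}/N)\epsilon^2/8$.

Take $t=\lfloor36b^2/\epsilon^2\rfloor+1\le37b^2/\epsilon^2$. Then $V_t<\epsilon^2/16$, which forces $N<2M^{2t}$. Consequently $\log N\le75\,d\,(b/\epsilon)^2\log(9/\epsilon)$. ∎

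### A.3 Proof of Theorem 5

For any two starting measures, $W_p(\Phi^t(Q),\Phi^t(Q'))\le L_s^tD\to0$. The limit $\hat{\mathbb P}_c$ is therefore almost surely equal to a fixed measure. By (2), $W_1(\hat{\mathbb P}_0,\hat{\mathbb P}_c)\le\beta_\infty$.

Choose a nonrandom 1-Lipschitz $f$ with $(\mathbb P-\hat{\mathbb P}_c)f=W_1(\mathbb P,\hat{\mathbb P}_c)$. Its values lie in an interval of length $D$. By Hoeffding's inequality, with probability at least $1-\delta$,
$$W_1(\mathbb P,\hat{\mathbb P}_c)=(\mathbb P-\hat{\mathbb P}_0)f+(\hat{\mathbb P}_0-\hat{\mathbb P}_c)f\le D\sqrt{\tfrac{\log(1/\delta)}{2n}}+\beta_\infty.$$
The generalization gap is at most $L_\ell W_1(\mathbb P,\hat{\mathbb P}_c)$, which proves the first claim.

Under Conditions 1 and 2, the map $\hat\theta(\cdot)$ is continuous by Lemma 2, so $\hat\theta_c=\hat\theta(\hat{\mathbb P}_c)$. The second claim is then Lemma 2 with $Q=\mathbb P$ and $Q'=\hat{\mathbb P}_c$. ∎

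### A.4 Proof of Theorem 6

Let $\theta^*=\hat\theta(\mathbb P)$. We show that, with probability at least $1-\delta$,
$$(\mathbb P-\hat{\mathbb P}_0)(\ell_{\hat\theta(Q)}-\ell_{\theta^*})\le\Gamma\big(W_1(\hat{\mathbb P}_0,Q)\big)\quad\text{for all }Q.\tag{7}$$
Since $\mathscr R(\hat{\mathbb P}_0,\theta^*)\ge\mathscr R(\hat{\mathbb P}_0,\hat\theta_0)$, this gives the first inequality of the theorem. Lemma 2 gives the second.

Part (A) compares $\hat\theta_0$ with $\theta^*$. Part (B) compares $\hat\theta(Q)$ with $\hat\theta_0$ at one spatial scale, and Part (C) sums over scales.

#### (A) The initial fit

The rate in this part is known for Lipschitz losses (Nguyen-Cung and Nguyen, 2026). We give a short proof by the usual exchange of sample points. It avoids a Lipschitz constant in $\theta$ and also serves for Proposition 8.

Write $\|\cdot\|_k$ for the $L^k$ norm of a random variable, and let
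$$G=\|\nabla\mathscr R(\hat{\mathbb P}_0,\theta^*)-\nabla\mathscr R(\mathbb P,\theta^*)\|.$$
The gradients $\nabla_\theta\ell(\theta^*,z)$ lie in a set of diameter at most $1$. Hence $\mathbb EG^2\le1/(2n)$, and McDiarmid's inequality gives $\Pr(G>\mathbb EG+t)\le e^{-2nt^2}$. Integrating, $\mathbb E(G-\mathbb EG)_+^{2k}\le k!/(2n)^k$. For integers $k\ge1$, it follows that
$$\|G\|_{2k}\le\sqrt{2k/n}.\tag{8}$$

**Lemma 10.** *Let $1\le k\le n$ be an integer. Suppose a measurable map assigns to each sample $S$ a measure $Q_S$ within $W_1$-distance $b$ of its empirical distribution. Suppose also that $W_1(Q_S,Q_{S'})\le\omega$ whenever $S$ and $S'$ differ in at most $k$ positions. Then*
$$\|\mathscr E(\hat\theta(Q_S))\|_k\le\tfrac12\big(b+\sqrt{2k/n}\big)^2+2\omega.$$

*Proof.* Write $\theta_S=\hat\theta(Q_S)$ and
$$B(\theta,z)=\ell(\theta,z)-\ell(\theta^*,z)-\langle\nabla_\theta\ell(\theta^*,z)-\nabla\mathscr R(\mathbb P,\theta^*),\theta-\theta^*\rangle.$$
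Convexity and first-order optimality of $\theta^*$ give $B\ge0$. Moreover $\mathbb PB(\theta,\cdot)=\mathscr E(\theta)$. With $r=\|\theta_S-\theta^*\|$, inequalities (3) and (4) give
$$\hat{\mathbb P}_0B(\theta_S,\cdot)\le br-\tfrac12r^2+Gr\le\tfrac12(b+G)^2.\tag{9}$$

Let $S$ and $S'$ differ in at most $k$ positions, so that $\|\theta_S-\theta_{S'}\|\le\omega$. The function $\ell_{\theta_S}-\ell_{\theta_{S'}}$ has oscillation at most $\omega$. Its $Q_S$-mean is nonpositive and its $Q_{S'}$-mean is nonnegative, so its absolute value is at most $\omega$. It follows that $|B(\theta_S,z)-B(\theta_{S'},z)|\le2\omega$ for all $z$.

Let $(Z_i')$ be an independent copy of $S=(Z_i)$. For any set $I$ of $k$ indices, exchanging $Z_i$ and $Z_i'$ for $i\in I$ yields
$$\mathbb E\,\mathscr E(\theta_S)^k=\mathbb E\prod_{i\in I}B(\theta_S,Z_i')\le\mathbb E\prod_{i\in I}\big(B(\theta_S,Z_i)+2\omega\big).$$
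Average over all such $I$. By Maclaurin's inequality for nonnegative numbers, the average product is at most $(\hat{\mathbb P}_0B(\theta_S,\cdot)+2\omega)^k$. Now apply (9) and (8). ∎

Strong convexity and first-order optimality of $\theta^*$ give $\mathscr R(\hat{\mathbb P}_0,\theta^*)-\mathscr R(\hat{\mathbb P}_0,\hat\theta_0)\le G^2/2$. Thus
$$0\le(\mathbb P-\hat{\mathbb P}_0)(\ell_{\hat\theta_0}-\ell_{\theta^*})\le\mathscr E(\hat\theta_0)+G^2/2.$$
Let $k=\lceil\log(2/\delta)\rceil$. If $k\le n$, then (8) and Lemma 10 with $b=0$ and $\omega=k/n$ bound the $L^k$ norm of the right side by $4k/n$. By Markov's inequality, with probability at least $1-\delta/2$,
$$(\mathbb P-\hat{\mathbb P}_0)(\ell_{\hat\theta_0}-\ell_{\theta^*})\le4ek/n\le C\lambda/n.\tag{10}$$
If $k>n$, then (10) holds surely, because its left side is at most $1$.

#### (B) One spatial scale

Translate so that $\mathcal Z\subset[0,1]^d$. Let $\Pi_0$ be the trivial partition of the cube. Obtain $\Pi_{j+1}$ by halving every cell of $\Pi_j$, cycling through the coordinates. Then $\Pi_j$ has $2^j$ cells, each of diameter at most
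$$s_j=2\sqrt d\,2^{-j/d}.$$
We ignore cells of probability zero. For a cell $A$, let $N_A$ be its number of sample points and let $\mathbb P_A=\mathbb P(\cdot\mid A)$. Define
$$\mu_j=\sum_{A\in\Pi_j}\frac{N_A}{n}\mathbb P_A.$$
Then $\mu_0=\mathbb P$ and $W_1(\mu_j,\hat{\mathbb P}_0)\le s_j$.

**Lemma 11.** *Fix $j\ge0$, $b\ge1/n$ and $u\ge1$. Put $s=s_j$, $H=\min\{2^j,n\}$ and $\Lambda=\sqrt d\log^{3/2}(en)+\sqrt u$. With probability at least $1-2ne^{-u}$, every $\theta\in\mathcal K(\hat{\mathbb P}_0,b)$ satisfies*
$$|(\mu_{j+1}-\mu_j)(\ell_\theta-\ell_{\hat\theta_0})|\le C\Lambda\left(\frac{sb}{\sqrt n}+\frac{s^2\sqrt u}{n}+\frac{s^{3/2}b^{1/2}H^{1/4}}{n^{3/4}}\right).$$

*Proof. Step 1: Representing the sample.* The claim concerns only the law of $\hat{\mathbb P}_0$, so we may generate the sample as follows. First draw the multinomial counts of the cells of $\Pi_{j+1}$. Independently, draw for each such cell an infinite i.i.d. list from its conditional law. From each list, take as many initial entries as the count prescribes.

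Condition on all the lists and on the coarser counts $(N_A)_{A\in\Pi_j}$. Call $A\in\Pi_j$ *active* if $N_A\ge1$ and both of its halves $A',A''$ have positive probability. There are at most $H$ active cells.

The only remaining randomness is in the counts $N_{A'}$ of active cells. These are independent binomials with parameters $N_A$ and $p_A=\mathbb P_A(A')$. With $\xi_A=N_{A'}-p_AN_A$,
$$\mu_{j+1}-\mu_j=\frac1n\sum_{A\text{ active}}\xi_A(\mathbb P_{A'}-\mathbb P_{A''}).$$

*Step 2: Blocks.* Put $q=\lceil b\sqrt{Hn}/s\rceil$. Split the active cells into at most $H/q+1$ nonempty blocks of at most $q$ cells each. For a block $J$, define
$$N_J=\sum_{A\in J}N_A,\qquad\sigma_J=\frac{s\sqrt{N_J}}n,\qquad X_J(\theta)=\frac1n\sum_{A\in J}\xi_A(\mathbb P_{A'}-\mathbb P_{A''})\ell_\theta.$$

Fix $J$, and condition also on the counts outside $J$. For each $A\in J$, replace the counts of $A'$ and $A''$ by $\lfloor p_AN_A\rfloor$ and $N_A-\lfloor p_AN_A\rfloor$. Let $Q_J$ be the empirical distribution that results from the same lists. Under our conditioning, $Q_J$ is not random. Points are exchanged only within cells of $\Pi_j$, so
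$$W_1(\hat{\mathbb P}_0,Q_J)\le\frac sn\sum_{A\in J}(|\xi_A|+1).$$

By Hoeffding's inequality and a union bound over at most $2^q$ sign patterns,
$$\Pr\Big(\sum_{A\in J}|\xi_A|>\sqrt{N_J(q+u)}\Big)\le2^qe^{-2(q+u)}\le e^{-u}.$$
Also $|J|\le\sqrt{qN_J}$, since $|J|\le q$ and $|J|\le N_J$. So with probability at least $1-e^{-u}$,
$$\mathcal K(\hat{\mathbb P}_0,b)\subset\mathcal K_J:=\mathcal K(Q_J,b_J),\qquad b_J=b+2\sigma_J\sqrt{q+u}.\tag{11}$$
The set $\mathcal K_J$ does not depend on $(\xi_A)_{A\in J}$.

*Step 3: Chaining.* By (3), the increment $X_J(\theta)-X_J(\theta')$ is a sum of $N_J$ independent centered variables. Each takes values in an interval of length at most $s\|\theta-\theta'\|/n$. The increment is therefore surely at most $\sqrt n\,\sigma_J\|\theta-\theta'\|$ in absolute value, and
$$\Pr\big(|X_J(\theta)-X_J(\theta')|>t\sigma_J\|\theta-\theta'\|\big)\le2e^{-2t^2}.$$

Let $k^*=\lceil\log_2\sqrt n\rceil$ and $\mathcal T_0=\{\hat\theta(Q_J)\}$. For $1\le k\le k^*$, choose a $2^{-k}b_J$-net $\mathcal T_k\subset\mathcal K_J$ with
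$$\log|\mathcal T_k|\le225\,d\,4^k\log(en).$$
If $2^{-k}b_J\le1$, Lemma 4 provides such a net, because $2^{-k}b_J\ge1/(2n^{3/2})$. Otherwise one point suffices, by Lemma 2.

Link each point of $\mathcal T_k$ to a point of $\mathcal T_{k-1}$ at distance at most $2^{1-k}b_J$. Apply the tail bound to these links with $t_k^2=\log|\mathcal T_k|+u+k$. The total failure probability is at most $\sum_{k\ge1}2e^{-2u-2k}\le e^{-u}$. Use the sure bound to pass from a point of $\mathcal K_J$ to $\mathcal T_{k^*}$. Outside the failure event,
$$\sup_{\theta\in\mathcal K_J}|X_J(\theta)-X_J(\hat\theta(Q_J))|\le\sigma_Jb_J\Big(1+\sum_{k=1}^{k^*}2^{1-k}t_k\Big)\le C\Lambda\sigma_Jb_J.\tag{12}$$

*Step 4: Summing the blocks.* There are at most $n$ blocks, so (11) and (12) hold for all of them with probability at least $1-2ne^{-u}$. On this event, both $\theta$ and $\hat\theta_0$ lie in every $\mathcal K_J$. Using $\sum_JN_J\le n$ and the Cauchy–Schwarz inequality,
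$$|(\mu_{j+1}-\mu_j)(\ell_\theta-\ell_{\hat\theta_0})|\le C\Lambda\sum_J\sigma_Jb_J\le C\Lambda\left(sb\sqrt{\frac{H/q+1}{n}}+\frac{s^2\sqrt{q+u}}n\right).$$
The lemma follows from $b\sqrt{Hn}/s\le q\le b\sqrt{Hn}/s+1$. ∎

#### (C) Summing the scales

Let $j^*=\lceil d\log_2(2\sqrt d\,n)\rceil$, so that $s_{j^*}\le1/n$. Let $\mathcal B=\{2^i/n:0\le i\le\lceil\log_2n\rceil\}$ and $u=\log(4nj^*|\mathcal B|/\delta)$. With probability at least $1-\delta/2$, Lemma 11 holds for all $j<j^*$ and all $b\in\mathcal B$. Note that $u\le Cd\lambda$ and $\Lambda\le C\sqrt{d\lambda}$.

Summing geometric series gives $\sum_js_j\le4d^{3/2}$ and $\sum_js_j^2\le8d^2$. We also have
$$\sum_js_j^{3/2}\min\{2^j,n\}^{1/4}\le Cd^{7/4}\big(\log(en)+n^{1/4-3/(2d)}\big).$$
To see this, note that the terms with $2^j>n$ sum to at most $Cd^{7/4}n^{1/4-3/(2d)}$. The other terms form a geometric progression with ratio $2^{1/4-3/(2d)}$. This ratio is at most $1$ for $d\le6$ and at least $2^{1/28}$ for $d\ge7$.

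For $\theta\in\mathcal K(\hat{\mathbb P}_0,b)$, the remainder $\hat{\mathbb P}_0-\mu_{j^*}$ contributes at most $b/n$, by (3) and Lemma 2. Finally, $\log(en)\le\lambda^{1/4}$ implies
$$\sqrt\lambda\,\log(en)\,b^{1/2}n^{-3/4}\le\Big(b\sqrt{\lambda/n}\cdot\frac\lambda n\Big)^{1/2}\le b\sqrt{\lambda/n}+\frac\lambda n.$$
Telescoping, we obtain for all $b\in\mathcal B$ and $\theta\in\mathcal K(\hat{\mathbb P}_0,b)$ that
$$|(\mathbb P-\hat{\mathbb P}_0)(\ell_\theta-\ell_{\hat\theta_0})|\le Cd^3\left(\frac\lambda n+b\sqrt{\frac\lambda n}+\sqrt{\frac{b\lambda}n}\,n^{-3/(2d)}\right).\tag{13}$$

Given $Q$ with $\rho=W_1(\hat{\mathbb P}_0,Q)\le1$, choose $b\in\mathcal B$ with $\rho\le b\le2\rho+1/n$. The contribution of the summand $1/n$ is absorbed by $\lambda/n$. Adding (10) to (13) proves (7). ∎

### A.5 Proof of Corollary 7

The generalization gap equals
$$(\hat{\mathbb P}_0-\hat{\mathbb P}_T)\ell_{\hat\theta_T}+(\mathbb P-\hat{\mathbb P}_0)\ell_{\theta^*}+(\mathbb P-\hat{\mathbb P}_0)(\ell_{\hat\theta_T}-\ell_{\theta^*}).$$
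Bound the three terms by the Kantorovich–Rubinstein formula, Hoeffding's inequality and (7), respectively. Neither exceptional event depends on $T$. ∎

### A.6 Proof of Proposition 8

If $k_T>n$, the bound is trivial, since $\mathscr E(\hat\theta_T)\le1/2$ by Lemma 2. Otherwise, apply Lemma 10 with $k=k_T$ and $Q_S=\Phi^T(\hat{\mathbb P}_0)$. By (2), we may take $b=\beta_T$. Changing $k$ points moves $\hat{\mathbb P}_0$ by at most $(k/n)^{1/p}$ in $W_p$, so we may take $\omega=L_s^T(k/n)^{1/p}$. Thus
$$\|\mathscr E(\hat\theta_T)\|_k\le\beta_T^2+2k/n+2L_s^T(k/n)^{1/p}.$$
By Markov's inequality, the claimed bound fails at iteration $T$ with probability at most $e^{-k_T}\le\delta/((T+1)(T+2))$. Summing over $T\ge0$ gives $\delta$. ∎

### A.7 Proof of Theorem 9

Let $\tau=(\log n)^{-1/4}\rho^{1/2}n^{-1/2-3/(2d)}$. Throughout, $n$ is sufficiently large.

**Case 1: $\tau\le\rho^2+1/n$.** Let $y$ denote the last coordinate of $z$, and let it be uniform on $\{0,1/2\}$ under $\mathbb P$. Take $\Theta=[0,1]$ and $\ell(\theta,z)=\theta^2/2-\theta y$. Let the adaptation add $\rho$ to every $y$.

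If $\bar y$ is the initial sample mean, then $\mathscr E(\hat\theta_1)=(\bar y-1/4+\rho)^2/2$. By the central limit theorem, $\bar y-1/4\ge1/(4\sqrt n)$ with probability at least $1/10$. On this event, $\mathscr E(\hat\theta_1)\ge(\rho^2+1/n)/32$, which suffices.

**Case 2: $\tau>\rho^2+1/n$.** Here $\sqrt{\log n}/n\le\rho\le n^{-1/3-1/d}$. It suffices to obtain an excess risk of order $\tau$. Put
$$w=\frac1{\lceil(2n)^{1/d}\rceil},\qquad k=\Big\lfloor\frac{\rho n}{w\sqrt{\log n}}\Big\rfloor,\qquad r=\lceil8k\log(4n+1)\rceil.$$
Then $w\asymp n^{-1/d}$, $\rho\le w/4$ and $1\le k\le4n^{2/3}$. Define
$$\epsilon=\min\Big\{\frac{w\sqrt k}{4n},\frac{\rho}{16\sqrt r}\Big\}\asymp(\log n)^{-1/4}\sqrt{\frac{\rho w}n}.$$
In particular, $\epsilon w\asymp\tau$.

*Step 1: The law.* Let $\mathbb P$ be uniform on $2n$ distinct sites $z_1,\dots,z_{2n}$ of the grid $\{0,w,\dots,1-w\}^d$. Divide the sites into $r$ groups of at least $n/r$ sites each, and let $g(i)$ be the group of site $i$.

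A sample is described by its count vector $N=(N_1,\dots,N_{2n})$. Call $N$ *balanced* if every group contains at least $n/(4r)$ sample points. By the Chernoff bound, this fails with probability at most $re^{-n/(16r)}=o(1)$.

*Step 2: A feature map.* The symbols $e_i$ denote standard basis vectors of the appropriate spaces. For $t\in\{0,1\}$, define
$$\varphi(z_i+t\rho e_d)=\big(\tfrac w4e_i,\;t\rho\,e_{g(i)}\big)\in\mathbb R^{2n}\times\mathbb R^r.$$
The two points belonging to one site keep their distance. Points belonging to different sites are at least $3w/4$ apart, while their images are at most $(w^2/8+2\rho^2)^{1/2}\le w/2$ apart. So $\varphi$ is 1-Lipschitz. By Kirszbraun's theorem, it extends to a 1-Lipschitz map on $[0,1]^d$.

*Step 3: The adaptation.* For $\sigma\in\{0,1\}^r$, let
$$Q_{N,\sigma}=\frac1n\sum_iN_i\,\delta_{z_i+\sigma_{g(i)}\rho e_d},\qquad x(N,\sigma)=Q_{N,\sigma}\varphi.$$
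Note that $\|x(N,\sigma)\|\le1$.

Let $\mathcal C\subset\{0,1\}^r$ be a maximal set with pairwise Hamming distances greater than $r/4$. By Hoeffding's inequality, a Hamming ball of radius $r/4$ has at most $2^re^{-r/8}$ elements. Hence $|\mathcal C|\ge e^{r/8}\ge(4n+1)^k$. We have two separation properties.

1. If $\|N-N'\|_1>k$, then $\|N-N'\|^2>k$ by integrality. So $\|x(N,\sigma)-x(N',\sigma')\|\ge w\sqrt k/(4n)\ge\epsilon$ for all $\sigma,\sigma'$.
2. If $N$ is balanced and $\sigma\ne\sigma'$ lie in $\mathcal C$, then $\|x(N,\sigma)-x(N,\sigma')\|\ge\frac{\rho}{4r}\sqrt{r/4}\ge2\epsilon$.

Go through the balanced vectors in any order. For each $N$, choose $\sigma(N)\in\mathcal C$ so that $x_N:=x(N,\sigma(N))$ is at distance at least $\epsilon$ from all earlier $x_{N'}$. Such a choice exists. By the first property, only vectors with $\|N-N'\|_1\le k$ matter, and there are fewer than $(4n+1)^k$ of these other than $N$. By the second, each of them rules out at most one codeword.

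The adaptation maps a sample with balanced count vector $N$ to $Q_N:=Q_{N,\sigma(N)}$. It leaves all other samples unchanged.

*Step 4: The loss.* Put $a=\epsilon/4$. Parameters are triples $\theta=(u,y,v)$, where $u\in\mathbb R^{2n+r}$, $y\in\mathbb R$, and $v$ has one coordinate $v_N$ for each balanced $N$. Let $\Theta$ be the convex hull of the points
$$\theta_N=(u_N,y_N,ae_N),\qquad u_N=x_N/2,\qquad y_N=\sqrt{1+\|u_N\|^2}.$$
With $\psi(t)=(t-a/2)_+^2/a$, define
$$\ell^0(\theta,z)=\tfrac12\|\theta\|^2-\langle u,\varphi(z)\rangle,\qquad\ell(\theta,z)=\ell^0(\theta,z)+\sum_N\psi(v_N)\operatorname{dist}(z,\operatorname{supp}Q_N).$$
This loss is continuously differentiable and 1-strongly convex in $\theta$.

On $\Theta$, the coordinates $v_N$ are nonnegative and sum to $a$, so at most one exceeds $a/2$. Also $0\le\psi'\le1$ on $[0,a]$. Hence $\nabla_\theta\ell$ is $\sqrt2$-Lipschitz in $z$. Its norm is at most
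$$\|\theta\|+\|\varphi(z)\|+\sqrt d\le2+(1+\sqrt d)+\sqrt d\le5\sqrt d.$$
The loss is Lipschitz in $z$ with constant $\|u\|+a/4\le1$.

*Step 5: The fit on $Q_N$ is $\theta_N$.* The gradient of $Q_N\ell^0_\theta$ at $\theta_N$ is $(-u_N,y_N,ae_N)$. Let $N'\ne N$. Since $y^2-\|u\|^2=1$ at every vertex, the inner product of this gradient with $\theta_{N'}-\theta_N$ equals
$$\tfrac12\|u_{N'}-u_N\|^2-\tfrac12(y_{N'}-y_N)^2-a^2.$$
From $\|u_N\|,\|u_{N'}\|\le1/2$ we get $|y_{N'}-y_N|\le\|u_{N'}-u_N\|/2$. As $\|u_{N'}-u_N\|\ge\epsilon/2$, the inner product is at least $3\epsilon^2/32-\epsilon^2/16>0$.

So $\theta_N$ minimizes $Q_N\ell^0_\theta$ over $\Theta$. The penalty $Q_N(\ell_\theta-\ell^0_\theta)$ is nonnegative and vanishes at $\theta_N$. Therefore $\hat\theta(Q_N)=\theta_N$.

*Step 6: The excess risk.* At least half of the sites contain no sample point, and each such site is at distance at least $3w/4$ from $\operatorname{supp}Q_N$. Since $\psi(a)=a/4$,
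$$\mathscr R(\mathbb P,\theta_N)\ge\mathbb P\ell^0_{\theta_N}+\frac{3aw}{32}.$$

Let $N^*$ minimize $\mathbb P\ell^0_{\theta_N}$ over balanced vectors. If $N\ne N^*$, the midpoint $\theta'=(\theta_N+\theta_{N^*})/2$ has no $v$-coordinate above $a/2$, so it incurs no penalty. By convexity,
$$\mathscr R(\mathbb P,\theta')=\mathbb P\ell^0_{\theta'}\le\mathbb P\ell^0_{\theta_N}.$$
Hence $\mathscr E(\theta_N)\ge3\epsilon w/128\asymp\tau$.

Any fixed count vector has probability at most $n!/(2n)^n\le2^{-n}$. The count vector of the sample is therefore balanced and different from $N^*$ with probability $1-o(1)$, which completes the proof. ∎
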